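# Persistence Sketches in Fixed Dimension: Sharp All-Degree Memory Bounds for Euclidean Rips and Angular DTM–Rips Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded sample in dimension $d$ can be replaced by $O(\epsilon^{-d})$ representatives without moving any of its persistence diagrams by more than $\epsilon$. We ask how many bits these diagrams need when $d$ is fixed, the sample size is unrestricted, and every homological degree must be recovered. For Vietoris–Rips persistence in the Euclidean unit ball with $d\ge3$, the answer is $\Theta(\epsilon^{-d^2/(d+1)})$, polynomially less than one bit per representative. On the sphere $\mathbb S^d$ with $d\ge2$ and angular distance, it is $\Theta(\epsilon^{-d})$, both for Rips persistence and for its distance-to-a-measure variant, max-DTM–Rips, with any mass parameter. The Euclidean rate extends to max-DTM–Rips when the mass parameter is at most $\epsilon^{d/(d+1)}$ and the vertex weights are at most $\epsilon^{1/(d+1)}$. Without these restrictions, we determine the Euclidean memory within a factor $O(1/\epsilon)$. The lower bounds allow arbitrary encoders and decoders and use degrees that grow as $\epsilon$ decreases.

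## 1 Introduction

The stability of persistent homology makes it possible to compress a sample before computing its diagrams. The binary measure sketches of Anonymous (2026) partition the sample into $M$ cells and retain a mass and a $b$-bit code for each cell. One such state certifies all scales and all homological degrees. On a sphere of fixed dimension $d$, error $\epsilon$ is obtained with $M=O(\epsilon^{-d})$ and $b=O(\epsilon^{-2}\log M)$.

The accompanying lower bound is much smaller. It gives $\Omega(\min\{n,\beta^{-1},\epsilon^{-1}\})$ bits for the degree-zero diagram of $n$ atoms with mass parameter $\beta$. Its examples also need a dimension proportional to the number of bits, and Appendix J.7 of that paper asks what happens in fixed dimension. We study this problem for the full output that the sketch certifies: *does all-degree persistence require a bit for every cell of the partition?*

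In angular geometry it does, up to a constant factor. For Euclidean Rips persistence it does not. Above a scale $R$, only the boundary of the sample matters, and it can be described in $O(R^{-1}\epsilon^{-(d-1)})$ bits. Below $R$, the diagrams themselves can be listed in $O((R/\epsilon)^d)$ bits, apart from lower-order terms. The two costs agree at $R=\epsilon^{1/(d+1)}$, and the resulting sketch is optimal.

We prove three results.

1. For $d\ge3$, all Rips diagrams of a subset of the Euclidean unit ball can be stored in $O(\epsilon^{-d^2/(d+1)})$ bits. DTM weights up to $\epsilon^{1/(d+1)}$ are allowed.
2. A matching lower bound holds in every dimension $d\ge3$. For mass parameter $\beta$, the construction gives $\Omega(\epsilon^{-(d-1)}\min\{\beta^{-1/d},\epsilon^{-1/(d+1)}\})$ bits.
3. On the angular sphere $\mathbb S^d$ with $d\ge2$, the optimal memory is $\Theta(\epsilon^{-d})$ for every $\beta$.

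For example, all-degree Rips persistence costs $\Theta(\epsilon^{-9/4})$ bits in the three-dimensional ball and $\Theta(\epsilon^{-3})$ bits on the three-dimensional sphere. Complete proofs appear in Appendices A–E.

## 2 Related work

The closest result is Theorem 6 of Anonymous (2026), described above. We use that paper's filtration, memory model, and diagram-packing principle. The distance to a measure (DTM) is due to Chazal et al. (2011).

Rips stability (Chazal et al., 2014) justifies replacing a sample by a net. Kolbe & Mayr (2026) use greedy nets for additive barcode approximation in doubling spaces, and Sheehy (2013) constructs sparse multiplicative approximations. Sheehy & Sheth (2021) compress a given diagram into points with multiplicities, as we do at small scales. To our knowledge, no earlier all-degree Euclidean sketch uses $o(\epsilon^{-d})$ bits, and no earlier bit lower bound in fixed dimension has an exponent growing with $d$.

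Goff (2011) studies extremal Betti numbers of Euclidean Rips complexes. Edelsbrunner et al. (2024) bound persistent Betti numbers by snapping points to a grid. McCabe (2026) uses large persistent Betti numbers to bound the size of approximating filtrations from below. Large Betti numbers do not by themselves force large memory. Our lower bounds need many different Betti vectors, each persisting over a long enough interval.

Several tools are borrowed. Polyhedral approximation and the entropy of convex bodies come from Dudley (1974) and Bronshtein (1976), and the coding of Lipschitz functions from Kolmogorov & Tikhomirov (1959). Grading simplices by bounding boxes adapts the lcm-lattice method (Gasharov et al., 1999). Our treatment of interior points combines star clusters (Barmak, 2013) with a ball-intersection argument similar to that of Kahle (2011). Nearly antipodal points are a familiar source of high-degree Rips homology (Chambers et al., 2010).

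## 3 Filtrations and sketches

Let $\mathcal Z$ be either the Euclidean unit ball $\mathbb B^d\subset\mathbb R^d$ or the sphere $\mathbb S^d\subset\mathbb R^{d+1}$ with distance $\pi^{-1}\arccos\langle x,y\rangle$. An input is a finite set $X\subset\mathcal Z$ with positive masses $a_y$ summing to one. For $\beta\in[0,1]$ and $x\in\mathcal Z$, define

$$
w(x)^2=\min\Big\{\sum_{y\in X}m_y\operatorname{dist}(x,y)^2:\ m_y\ge0,\ \sum_y m_y=1,\ \beta m_y\le a_y\Big\}.\tag{1}
$$

The minimum fills the nearest atoms first, so for $\beta>0$ this is the usual order-two DTM. Write $\mathrm{VR}(Y;t)$ for the complex of subsets of $Y$ with diameter at most $t$. The max-DTM–Rips filtration is

$$
\mathcal K(t)=\mathrm{VR}(\{x\in X:w(x)\le t\};t).\tag{2}
$$

For $\beta=0$ the weights vanish on $X$, and (2) is the ordinary Rips filtration. We also use (2) with other nonnegative vertex weights.

**Definition 1 (All-degree memory).** The quantity $B_\beta(\mathcal Z,\epsilon)$ is the least number of bits into which every input can be encoded so that a decoder recovers its diagram in every degree with bottleneck error at most $\epsilon$. Computation is unrestricted.

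Homology is taken over an arbitrary fixed field. Throughout, $\epsilon$ is sufficiently small in terms of $d$. The constants $c,C>0$ and all implied constants depend only on $d$.

## 4 All-degree upper bounds

**Theorem 2 (Two-scale sketch).**

(a) For every $\beta\in[0,1]$ and both choices of $\mathcal Z$, we have $B_\beta(\mathcal Z,\epsilon)\le C\epsilon^{-d}$.

(b) Let $d\ge3$. For inputs in $\mathbb B^d$ whose atoms all have weight at most $\epsilon^{1/(d+1)}$, a state of $C\epsilon^{-d^2/(d+1)}$ bits suffices. In particular,
$$B_0(\mathbb B^d,\epsilon)\le C\epsilon^{-d^2/(d+1)}.$$

Part (a) is elementary: store the occupied cells and the Lipschitz function $w$.

Part (b) separates bars by whether they are born after $R=\epsilon^{1/(d+1)}$. A point with nearby sample points in every direction can be inserted without changing homology above scale $R$. After these insertions, the sample is bounded by Lipschitz graphs, which are cheaper to store than an arbitrary subset of a grid.

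For a bar born by time $R$ and having length at least $\ell$, the Euclidean norm can be replaced by a polyhedral norm with $O(K)$ facets, where $K=(R/\ell)^{(d-1)/2}$. Such bars have degree $O(K)$, and their multiplicities have $O(K+\log(1/\ell))$ binary digits. A histogram of these bars completes the state. Appendix B proves both steps.

## 5 Memory lower bounds in fixed dimension

**Theorem 3 (Euclidean lower bound).** For $d\ge3$ and every $\beta\in[0,1]$,

$$
B_\beta(\mathbb B^d,\epsilon)\ge\frac{c}{R\,\epsilon^{d-1}},\qquad R=\max\{\beta^{1/d},\epsilon^{1/(d+1)}\}.
$$

The bound holds even when all atoms are required to have weight at most $R$.

The construction has a fixed part and about $s^{2(d-1)}$ optional points, called probes. Each probe has a two-part address. One part selects a homological degree, and the other selects a digit of a relative Betti number in that degree. The Betti numbers therefore determine which probes are present (Appendix C).

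We realize this complex in $\mathbb R^d$ over a scale interval of relative length $\Theta(s^{-2})$. About $R^{-d}$ copies of diameter $\Theta(R)$ fit in the ball, and slightly different scalings make them readable on disjoint intervals. Taking $s^2\asymp R/\epsilon$ proves the theorem (Appendix D).

**Theorem 4 (Angular lower bound).** For $d\ge2$ and every $\beta\in[0,1]$,
$$B_\beta(\mathbb S^d,\epsilon)\ge c\,\epsilon^{-d}.$$

Moving one of two antipodal points by $h$ changes their angular distance by order $h$, but their chordal distance only by order $h^2$. Angular persistence near the diameter can therefore resolve a grid of spacing $\Theta(\epsilon)$. Appendix E stores a constant number of bits per grid site in the Euler characteristic.

Both theorems come from packings of diagrams. They also apply to randomized sketches with success probability $1-\delta$, at an additive loss of $\log_2(1/(1-\delta))$ bits (Anonymous, 2026, Theorem D.1).

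## 6 The resulting memory rates

Table 1 combines Theorems 2–4.

*Table 1: Worst-case bits for bottleneck error $\epsilon$ in all degrees.*

| space | filtration | memory |
|---|---|---|
| $\mathbb S^d$, $d\ge2$ | any $\beta\in[0,1]$ | $\Theta(\epsilon^{-d})$ |
| $\mathbb B^d$, $d\ge3$ | ordinary Rips | $\Theta(\epsilon^{-d^2/(d+1)})$ |
| $\mathbb B^d$, $d\ge3$ | $\beta\le\epsilon^{d/(d+1)}$, weights at most $\epsilon^{1/(d+1)}$ | $\Theta(\epsilon^{-d^2/(d+1)})$ |
| $\mathbb B^d$, $d\ge3$ | any $\beta$, any weights | $\Omega(\epsilon^{-(d-1)})$ and $O(\epsilon^{-d})$ |

The first row settles how far angular binary measure sketches can be improved in fixed dimension. Their codes and masses can be replaced by $O(1)$ bits per cell of a fixed partition, and no representation improves on that order.

*Remark 5 (High degrees are needed).* After rounding to a net, the degree-$j$ diagram has at most $(C\epsilon^{-d})^{j+1}$ bars. A histogram on an $\epsilon$-grid therefore stores degrees $0,\dots,q$ in $O((q+1)^2\epsilon^{-2}\log(1/\epsilon))$ bits. For $d\ge3$, the sharp rates in Table 1 cannot be attained in a fixed number of degrees.

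## 7 Discussion and conclusion

The number of cells in an $\epsilon$-partition gives the correct memory for all-degree angular persistence. For Euclidean Rips persistence with $d\ge3$, it overestimates the memory by a factor of order $\epsilon^{-d/(d+1)}$.

These results concern storage. The Euclidean encoder computes part of the barcode, so we claim no saving in running time. We have not closed the gap in the last row of Table 1: large DTM weights keep changing the vertex set, and our boundary description no longer applies. The sharp rates in the Euclidean plane, in a prescribed degree, and in general doubling spaces are also not determined here.

# Appendices

## A Conventions and elementary tools

We use algebraic stability, the nerve theorem, and two classical geometric results.

- **Jung's theorem.** A Euclidean set of diameter at most $t$ lies in a ball of radius $t/\sqrt2$.
- **Bronshtein's theorem.** For $d\ge2$ and $0<\eta\le1$, the nonempty compact convex subsets of $\mathbb B^d$ have a Hausdorff $\eta$-net of size at most $\exp(C\eta^{-(d-1)/2})$.

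Closed Euclidean balls are written $\mathcal B(x,t)$. By (1), $w$ is a minimum of 1-Lipschitz functions and is therefore 1-Lipschitz. If a nonempty set $X'\subseteq X$ has mass $a(X')\ge\beta$, its normalized masses are admissible in (1). Hence

$$
w(x)^2\le\frac1{a(X')}\sum_{y\in X'}a_y\operatorname{dist}(x,y)^2.\tag{3}
$$

**Lemma A.1 (Rounding, storage, and separation).**

(a) Suppose a surjection $\pi:X\to Y$ moves each point by at most $\epsilon/4$, and $|\widehat w(\pi x)-w(x)|\le\epsilon/2$ for all $x\in X$. Then the diagrams of $(X,w)$ and $(Y,\widehat w)$ are $\epsilon/2$-close in every degree.

(b) Suppose a connected metric space has an $\eta$-net of $N$ points. A 1-Lipschitz function with values in a prescribed interval of length $A$ can be stored with uniform error $2\eta$ in $O(N+\log(2+A/\eta))$ bits.

(c) Suppose the degree-$q$ structure maps of two filtrations are isomorphisms throughout $[t,t+5\epsilon]$, and their degree-$q$ Betti numbers differ there. Then no decoded diagram is $\epsilon$-close to both.

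*Proof.* (a) The map $\pi$ and any section $\iota$ are simplicial after a shift by $\epsilon/2$. We have $\pi\iota=\mathrm{id}$. Also, $\sigma\cup\iota\pi(\sigma)\in\mathcal K(t+\epsilon)$ whenever $\sigma\in\mathcal K(t)$. Contiguity gives an $\epsilon/2$-interleaving on homology.

(b) Round the values on the net to multiples of $\eta$. The graph joining net points at distance at most $2\eta$ is connected. Store one value and the increments along a fixed spanning tree. Each increment has at most seven possible values.

(c) Otherwise there is a matching of cost at most $2\epsilon$. Each bar containing $[t,t+5\epsilon]$ must be matched to a bar containing $t+5\epsilon/2$. Applying this in both directions makes the Betti numbers equal. □

## B The two-scale sketch

### B.1 Long bars born at small scales

**Lemma B.1.** Let $d\ge2$, let $Y\subset[-2,2]^d$ be finite with arbitrary nonnegative vertex weights, and let $0<\ell\le R\le1$. Put $K=(R/\ell)^{(d-1)/2}$. Every bar born by time $R$ with length at least $\ell$ has degree at most $CK$. There are at most $\ell^{-d}e^{CK}$ such bars in total.

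*Proof.* Put $\eta=\ell/9$. Each such bar contains an interval $[t,t+3\eta]\subset[0,2R]$ with $t\in3\eta\mathbb Z$. There are $O(R/\ell)$ choices of $t$. Fix one, and let $Y_t$ be the vertex set of $\mathcal K(t)$.

Choose a $\sqrt{\eta/R}$-net $u_1,\dots,u_k$ of the Euclidean unit sphere, with $k\le CK$. Then
$$\max_i\langle x,u_i\rangle\ge(1-\eta/(2R))|x|\qquad(x\in\mathbb R^d).$$
Set $f_i(y)=\eta\lfloor\langle y,u_i\rangle/\eta\rfloor$. The *box* of a nonempty set $\sigma\subseteq Y_t$ is $\prod_i[\min_\sigma f_i,\max_\sigma f_i]$. Let $L$ be the complex of sets whose boxes have all side lengths at most $t+\eta$. Since $(t+3\eta)(1-\eta/(2R))\ge t+2\eta$,

$$
\mathcal K(t)\subseteq L\subseteq\mathcal K(t+3\eta).
$$

It therefore suffices to bound the homology of $L$.

First count the boxes. Each simplex of $L$ has diameter at most $2R$, so it lies in one of $O(R^{-d})$ fixed balls of radius $3R$. In each ball, Bronshtein's theorem gives an $\eta$-net of convex sets of size $e^{CK}$. If $\operatorname{conv}\sigma$ is within $\eta$ of a given member, each of its $2k$ box endpoints has at most three possible values. Thus at most $R^{-d}e^{CK}$ boxes occur.

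Order these boxes compatibly with inclusion, and add the simplices of $L$ one box at a time. For a box $Q$, let $\Delta$ be the full simplex on $\{y\in Y_t:(f_i(y))_i\in Q\}$. A face of $\Delta$ has a smaller box exactly when it fails to attain one of the $2k$ endpoints. These faces form a union $U$ of at most $2k$ full subsimplices. The relative chain complex of this step is that of $(\Delta,U)$.

The complex $U$ is empty or, by the nerve theorem, homotopy equivalent to a complex on at most $2k$ vertices. Hence $H_*(\Delta,U)$ has total dimension at most $4^k$ and vanishes above degree $2k$. Summing over boxes and over $t$ proves the lemma, because $R^{-d}(R/\ell)\le\ell^{-d}$. □

### B.2 A boundary description for large scales

Let $\Gamma=(\epsilon/(2\sqrt d))\mathbb Z^d$.

**Lemma B.2.** Let $d\ge2$, $\epsilon\le R\le1$, and $Y\subset\Gamma\cap[-2,2]^d$. There is a finite set $\widehat Y\supseteq Y$, describable in $O(R^{-1}\epsilon^{-(d-1)})$ bits, such that $\mathrm{VR}(Y;t)\hookrightarrow\mathrm{VR}(\widehat Y;t)$ is a homotopy equivalence for every $t\ge R$.

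*Proof.* Partition $\mathbb R^d$ into half-open cubes $Q$ of diameter $R/8$. Fix a finite $1/8$-net $U$ of unit vectors. For $u\in U$, define the circular cone
$$\mathcal C_u=\{\tau v:\tau\ge0,\ |v|=1,\ |v-u|\le1/8\}.$$
Set

$$
Z_{Q,u}=\Gamma\cap Q\cap\big((Y\cap Q)-\mathcal C_u\big),\qquad
\widehat Y=\bigcup_Q\bigcap_{u\in U}Z_{Q,u}.
$$

Clearly $Y\subseteq\widehat Y$.

*Storage.* If $Y\cap Q$ is nonempty, then $(Y\cap Q)-\mathcal C_u$ is the region below the graph of an $O(1)$-Lipschitz function on $u^\perp$. Over the projection of $Q$, its values lie in a prescribed interval of length $O(R)$. Lemma A.1(b) stores this function with error $\epsilon$ in $O((R/\epsilon)^{d-1})$ bits.

This decides membership in $Z_{Q,u}$ except for grid points within vertical distance $\epsilon$ of the decoded graph. These lie within $2\epsilon$ of the true graph, so there are $O((R/\epsilon)^{d-1})$ of them. Store one more bit for each. Only $O(R^{-d})$ pairs $(Q,u)$ are needed, which gives the stated cost.

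*Topology.* Insert the points of $\widehat Y\setminus Y$ one at a time. It suffices to show that the link $L$ of each inserted point $p$ is contractible. Let $Q$ contain $p$. The set $Z=Y\cap Q$ is a nonempty simplex of $L$.

Take $\sigma\in L$. By Jung's theorem, $\sigma\cup\{p\}\subset\mathcal B(o,t/\sqrt2)$ for some $o$. The convex set $W=\bigcap_{x\in\sigma}\mathcal B(x,t)$ therefore contains both $p$ and $\mathcal B(o,t/4)$.

If $|o-p|\le t/8$, then $Z\subset W$. Otherwise choose $u\in U$ within $1/8$ of $(o-p)/|o-p|$. Since $p\in Z_{Q,u}$, there is a point $y=p+\tau v\in Z$ with $|v|=1$, $|v-u|\le1/8$, and $0\le\tau\le t/8$. The point $p+|o-p|v$ lies in $\mathcal B(o,t/4)$, so convexity gives $y\in W$.

Thus the closed stars of the vertices of $Z$ cover $L$. Because $L$ is flag and $Z$ is a simplex, every intersection of these stars is a nonempty cone. The nerve theorem shows that $L$ is contractible. This last step is the star-cluster argument of Barmak (2013, Lemma 3.2). □

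### B.3 Combining the two descriptions

*Proof of Theorem 2.* (a) Map $X$ into a fixed $\epsilon/4$-net of $\mathcal Z$ with $O(\epsilon^{-d})$ points, and record its image. Store $w$ with error $\epsilon/4$ using Lemma A.1(b). Lemma A.1(a) gives the guarantee.

(b) Put $R=\epsilon^{1/(d+1)}$. Round $X$ to $Y\subset\Gamma$, and give each point of $Y$ the weight of one preimage. Lemma A.1(a) bounds the resulting error by $\epsilon/2$. All weights remain at most $R$. By Lemma B.2, the bars of $Y$ born after $R$ are exactly the Rips bars of $\widehat Y$ born after $R$. Store $\widehat Y$.

Among the bars born by time $R$, discard those shorter than $\epsilon$. Move every other finite bar to the center of its cell in an $\epsilon$-grid of the birth–death plane, and round the birth of the essential bar. These operations cost at most $\epsilon/2$.

For each $\ell=2^i\epsilon\le R$ with $i\ge0$, the bars with length in $[\ell,2\ell)$ lie in a prescribed set of $O(R\ell/\epsilon^2)$ cells. Store their count in each cell and degree. With $K_\ell=(R/\ell)^{(d-1)/2}$, Lemma B.1 bounds the total cost by

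$$
C\sum_\ell\frac{R\ell}{\epsilon^2}K_\ell\Big(K_\ell+\log\frac1\epsilon\Big)
\le C\Big(\frac R\epsilon\Big)^d+C\Big(\frac R\epsilon\Big)^{(d+1)/2}\log^2\frac1\epsilon .
$$

Here $d\ge3$ makes the first sum geometric. The remaining bars are longer than $R$. Lemma B.1 with $\ell=R$ shows that their counts cost $O(\epsilon^{-2}\log(1/\epsilon))$ bits. Finally,

$$
(R/\epsilon)^d=R^{-1}\epsilon^{-(d-1)}=\epsilon^{-d^2/(d+1)},
$$

and the other terms have smaller order when $d\ge3$. □

## C Graphs whose Betti numbers store a bit array

### C.1 Independence complexes

For a graph $G$, let $I(G)$ be its complex of independent sets, and let $N[v]$ denote a closed neighborhood. A Rips complex equals $I(G)$ when $G$ joins the pairs that are too far apart. Define

$$
\Phi_G(z)=\sum_{q\ge0}\dim\widetilde H_{q-1}(I(G))\,z^q,\qquad \Phi_\varnothing=1.
$$

We use three standard facts.

- The polynomial $\Phi$ is multiplicative under disjoint union, which corresponds to the join of complexes.
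- **Leaf rule.** If a vertex has $v$ as its only neighbor, then $I(G)\simeq\Sigma I(G-N[v])$, so $\Phi_G=z\Phi_{G-N[v]}$ (Barmak, 2013, proof of Theorem 4.5).
- The independence complex of the 12-cycle is homotopy equivalent to $S^3\vee S^3$, so its polynomial is $2z^4$ (Kozlov, 1999).

Let $T_k$ be a 12-cycle with a pendant path of $k$ additional vertices, rooted at the end of that path. The leaf rule gives $z^3$ and $z^4$ for the paths on 9 and 11 vertices. One more application gives

$$
\Phi_{T_1}=z^4,\qquad\Phi_{T_2}=z^5,\qquad\Phi_{T_3}=2z^5,\qquad\Phi_{T_{k+3}}=z\Phi_{T_k}.\tag{4}
$$

For $k\in\{2,3\}$ and $m\ge1$, the *column* $F(k,m)$ is a path $v_1,\dots,v_{6m-3}$ together with $m$ copies of $T_k$. The root of copy $i$ is joined by an edge to $v_{6i-3}$. We call $v_1$ the *switch*.

**Lemma C.1.** The polynomial of a column is a nonzero monomial. Deleting the switch divides it by $z^m$ if $k=2$ and by $2^m$ if $k=3$. Deleting both $v_1$ and $v_2$ from $F(3,1)$ divides it by $2z$.

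*Proof.* Apply the leaf rule with leaves $v_1,v_4,v_7,\dots$. This removes the path and leaves each $T_k$ intact, giving $z^{2m-1}\Phi_{T_k}^m$.

When $v_1$ is absent, use the leaves $v_2,v_5,v_8,\dots$. This also removes every root, giving $z^{2m-1}\Phi_{T_{k-1}}^m$. Finally, $F(3,1)=T_6$, and deleting $v_1,v_2$ leaves $T_4$. All claims follow from (4). □

### C.2 The addressed family

Fix $d\ge3$ and an integer $s\ge1$. Put

$$
S=2s+2,\qquad \Lambda=\Big\{u\in\mathbb Z_{\ge0}^d:\sum_j u_j=s\Big\}.
$$

Let $m_j=1+(s+1)^{j-1}$ for $j<d$, and let $m_d=1$. The function $\nu(u)=\sum_jm_ju_j$ is injective on $\Lambda$, because $\nu(u)-s$ has base-$(s+1)$ digits $u_1,\dots,u_{d-1}$.

A *probe* is a vector $p=2Su+2u'$ with $u,u'\in\Lambda$. Its coordinate $p_j$ has base-$S$ digits $2u_j$ and $2u_j'$. There are thus $|\Lambda|^2\ge cs^{2(d-1)}$ distinct probes.

For a set $\Theta$ of probes, the graph $G_\Theta$ consists of the following parts, where $j\in[d]$ and $k\in\{2,3\}$.

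- The *cloud* contains the probes in $\Theta$. It also contains $p+e_j$ for every $j$ and every probe $p$, whether or not $p\in\Theta$.
- *Ruler* $j$ has vertices $x_{j,i}$ for $-1\le i<S^2$.
- *Splitter* $j$ has vertices $y_{j,n}$ for $0\le n<S^2$. We write $n=Sn_2+n_3$ with $0\le n_2,n_3<S$.
- *Bank* $(j,k)$ has $2s+1$ disjoint columns. Odd-numbered columns are copies of $F(3,1)$, and even-numbered columns are copies of $F(k,2m_j)$. The switch of column $i$ is $g^k_{j,i}$.

Apart from the edges within columns, the only edges are

$$
p\sim x_{j,i}\iff i\le p_j-2,\qquad
x_{j,i}\sim y_{j,n}\iff n\le i,\qquad
y_{j,n}\sim g^k_{j,i}\iff i\le n_k,\tag{5}
$$

where $p$ ranges over the cloud.

**Proposition C.2.**

(a) There is a nonzero monomial $\Pi$, depending only on $s$ and $d$, such that for every $\Theta$ and every $p=2Su+2u'\in\Theta$,
$$\Phi_{G_\Theta-N[p]}=\Pi\,z^{-2\nu(u)}4^{-\nu(u')}.$$

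(b) The Betti numbers of $I(G_\Theta)$ determine $\Theta$.

*Proof.* (a) We apply the leaf rule $4d$ times to $G_\Theta-N[p]$.

*Removing the cloud.* For $j=1,\dots,d$ in turn, $p+e_j$ is a leaf with neighbor $x_{j,p_j-1}$. Deleting the closed neighborhood of that neighbor removes the cloud vertices $\tilde p$ with $\tilde p_j>p_j$, and the vertices $y_{j,n}$ with $n<p_j$. It does not remove $p+e_{j'}$ for $j'\ne j$. Every cloud vertex has coordinate sum at least that of $p$, so every one other than $p$ exceeds $p$ in some coordinate. The whole cloud is therefore removed.

*Removing the rulers.* Now $x_{j,p_j}$ is a leaf with neighbor $y_{j,p_j}$. Deleting $N[y_{j,p_j}]$ removes the rest of ruler $j$. It also removes the first $2u_j$ switches of bank $(j,2)$ and the first $2u_j'$ switches of bank $(j,3)$.

*Removing the splitters.* Next, $y_{j,p_j+S}$ is a leaf with neighbor $g^2_{j,2u_j+1}$. The leaf rule removes every $y_{j,n}$ with $n_2>2u_j$. The surviving vertices of splitter $j$ have $n_2=2u_j$ and $n_3>2u_j'$. Among them, $y_{j,p_j+1}$ is a leaf with neighbor $g^3_{j,2u_j'+1}$, and one more application removes them all. In each bank, this stage also deletes $v_1,v_2$ from one odd-numbered column.

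Only disjoint columns remain. By Lemma C.1, the polynomials of banks $(j,2)$ and $(j,3)$ have been divided by
$$2z\,(2z^{2m_j})^{u_j}\qquad\text{and}\qquad 2z\,(2\cdot4^{m_j})^{u_j'},$$
respectively. Multiply over $j$ and use $\sum_j u_j=\sum_j u_j'=s$.

(b) Write $I_\Theta=I(G_\Theta)$. The link of $p$ is $I(G_\Theta-N[p])$, so
$$H_q(I_\Theta,I_{\Theta\setminus\{p\}})\cong\widetilde H_{q-1}(I(G_\Theta-N[p])).$$
By (a), all these groups lie in degrees with the parity of $\deg\Pi$. When probes are added one at a time, the connecting maps in the exact sequences of triples therefore vanish. Hence

$$
\sum_q\dim H_q(I_\Theta,I_\varnothing)z^q
=\Pi\sum_{2Su+2u'\in\Theta}z^{-2\nu(u)}4^{-\nu(u')}.\tag{6}
$$

For $q$ of that parity, the sequence

$$
0\to H_q(I_\varnothing)\to H_q(I_\Theta)\to H_q(I_\Theta,I_\varnothing)
\to H_{q-1}(I_\varnothing)\to H_{q-1}(I_\Theta)\to0
$$

is exact. Since $I_\varnothing$ is fixed, the Betti numbers of $I_\Theta$ determine (6). In (6), an exponent identifies $u$. Its coefficient is a fixed multiple of a sum of distinct powers of four, which identifies all the associated $u'$. □

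## D Euclidean realization

Throughout this appendix, $d\ge3$.

### D.1 A tree of diameters

Let $\mathcal T$ be the tree with root $\mathsf P$ formed by the paths

$$
\mathsf P,\mathsf X_j,\mathsf Y_j
\qquad\text{and}\qquad
\mathsf Y_j,\mathsf G_j^k,\mathsf B_j^k,\mathsf A_j^k
\qquad(1\le j\le d+1,\ k=2,3).
$$

**Lemma D.1.** The nodes of $\mathcal T$ can be placed at distinct points of $\mathbb R^d$ so that adjacent nodes have distance one, all other distances are less than one, and any $d$ edge vectors are linearly independent.

*Proof.* First place the nodes on the unit two-sphere. Put $\theta=1/10$ and place $\mathsf P$ at the pole. Give $\mathsf X_j$ and $\mathsf Y_j$ colatitudes $\theta$ and $2\theta$, and longitude $2\pi j/(d+1)$.

Choose $\vartheta<3\theta$ close to $3\theta$. Place $\mathsf G_j^2,\mathsf G_j^3$ at the two points of colatitude $\vartheta$ making angle $\theta$ with $\mathsf Y_j$. Their longitudes differ from that of $\mathsf Y_j$ by less than $\pi/(d+1)$. Place $\mathsf B_j^k,\mathsf A_j^k$ on the meridian of $\mathsf G_j^k$, at colatitudes $\vartheta+\theta$ and $\vartheta+2\theta$.

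A node's parent is its unique nearest node at the preceding depth. Nodes whose depths differ by at least three have colatitudes more than $\theta$ apart. Thus two nodes of opposite depth parity make an angle $\alpha\ge\theta$, with equality exactly when they are adjacent.

Send a point $u$ at depth $h$ to $(-1)^hu/(2\cos(\theta/2))$. The images are distinct. Opposite-parity distances become $\cos(\alpha/2)/\cos(\theta/2)$, and same-parity distances are at most $10\theta/(2\cos(\theta/2))<1$.

Finally, the edge vectors of a tree can be perturbed independently among unit vectors of $\mathbb R^d$. A small generic perturbation gives linear independence and preserves the strict inequalities. □

### D.2 Threshold coordinates

Let $\mathsf U,\mathsf V$ be adjacent nodes, and let $\gamma$ be a smooth curve with $\gamma(0)=\mathsf V$. Say that $\gamma$ *approaches* $\mathsf U$ if $\langle\gamma'(0),\mathsf U-\mathsf V\rangle>0$, and *recedes from* $\mathsf U$ if this quantity is negative.

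In either case, the implicit function theorem gives a smooth *threshold* $\alpha(x)$ for $x$ near $\mathsf U$, satisfying $\alpha(\mathsf U)=0$ and $|x-\gamma(\alpha(x))|=1$. For such $x$ and small $\tau$,

$$
\big||x-\gamma(\tau)|^2-1\big|\ge c|\tau-\alpha(x)|.\tag{7}
$$

The distance exceeds one when $\tau<\alpha(x)$ for an approaching curve, and when $\tau>\alpha(x)$ for a receding curve.

The gradient $\nabla\alpha(\mathsf U)$ is a nonzero multiple of $\mathsf U-\mathsf V$. By Lemma D.1, the thresholds of up to $d$ curves through distinct neighbors of $\mathsf U$ therefore form a submersion. For small $\kappa$, any prescribed tuple of thresholds of size $O(\kappa)$ is attained at a point within $O(\kappa)$ of $\mathsf U$.

### D.3 One copy

**Proposition D.2.** There is a constant $\kappa=\kappa(d)\in(0,1/2)$ with the following property. Given $s\ge1$ and $\Theta$, put

$$
\lambda=\kappa/s,\qquad t_0=1-\tfrac38\lambda^2,\qquad t_1=1-\tfrac13\lambda^2.
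$$

There is a finite set $X_\Theta\subset\mathbb R^d$ of diameter at most two such that:

(a) For $t\in[t_0,t_1]$, the complex $\mathrm{VR}(X_\Theta;t)$ is constant and is the double suspension of $I(G_\Theta)$.

(b) It is contractible for $1-\kappa^2\le t<t_0$ and for $t\ge1$.

(c) For suitable positive masses summing to one, every point of $X_\Theta$ has root-mean-square distance at most $1-\kappa^2$ from $X_\Theta$.

*Proof.* Fix the configuration of Lemma D.1. We choose $\kappa$ last, independently of $s$ and $\Theta$.

Every vertex will lie within $O(\kappa)$ of a node. The cloud lies near $\mathsf P$, ruler $j$ near $\mathsf X_j$, and splitter $j$ near $\mathsf Y_j$. The switches of bank $(j,k)$ lie near $\mathsf G_j^k$, and its other vertices near $\mathsf B_j^k$ or $\mathsf A_j^k$. We arrange that

$$
|x-y|^2\ge1-\tfrac12\lambda^2\ \text{ for edges of }G_\Theta,\qquad
|x-y|^2\le1-\tfrac34\lambda^2\ \text{ for nonedges}.\tag{8}
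$$

Pairs assigned to equal or nonadjacent nodes are nonedges and have distance at most $1-c$. It remains to treat pairs assigned to adjacent nodes.

*Step 1: draw each bank, without its switches, in $\mathbb Z^{d-1}$.* Every column $F(k,m)$ in use has $m\le4(s+1)^{d-2}$. Take the first $m$ vertices of a Hamiltonian lattice path in $\{0\}\times\{0,\dots,4s+3\}^{d-2}$ that starts at the origin. Dilate it by six, fill in its edges, and translate by $e_2$. This places $v_3,\dots,v_{6m-3}$. Put $v_2=0$.

At an attachment vertex $\xi$, draw the tail of $T_k$ at $\xi+e_1,\dots,\xi+ke_1$. Draw its cycle on the boundary of the square
$$\xi+[k+1,k+4]e_1+[0,3]e_2.$$
Translate column $i$ by $iDe_1$, where $D\ge10$ is an even constant chosen in Step 3. The drawing is an induced subgraph of the lattice, and all coordinates are $O(s)$. The vertex $v_2$ of column $i$ lies at $iDe_1$. Every other vertex has $\xi_2\ge1$.

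*Step 2: lift the drawing to two opposite caps.* Fix a bank and suppress its indices. Choose orthonormal coordinates in which

$$
\mathsf B=\tfrac12e_d,\qquad \mathsf A=-\tfrac12e_d,\qquad
\mathsf G=\mathsf B-\cos\psi\,e_d+\sin\psi\,e_2,\qquad
\langle e_1,\mathsf Y-\mathsf G\rangle<0,
$$

with $\sin\psi>0$. This is possible because the three edge vectors involved are independent. Since $|\mathsf G-\mathsf A|<1$, the number $\chi=\cos\psi-\frac12$ is positive.

Let $\omega(y)=(y,\sqrt{1-|y|^2})$. Place the lattice vertex $\xi$ at $\frac12\omega(\lambda\xi)$ if its coordinate sum is even, and at $-\frac12\omega(\lambda\xi)$ otherwise. Vertices of opposite parity then have squared distance
$$1-\tfrac14|\omega(\lambda\xi)-\omega(\lambda\xi')|^2.$$
Near the origin, $|y-y'|\le|\omega(y)-\omega(y')|\le\sqrt2|y-y'|$. Adjacent lattice points have $|\xi-\xi'|^2=1$, and nonadjacent points of opposite parity have $|\xi-\xi'|^2\ge3$. This gives (8) for these pairs.

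*Step 3: place the switches.* The curve
$$\gamma(\tau)=-\chi\,\omega(\tau e_1)+\sin\psi\,e_2$$
passes through $\mathsf G$. It approaches $\mathsf Y$, because $\gamma'(0)=-\chi e_1$. Place switch $i$ at $\gamma(iD\lambda)$. Direct expansion gives

$$
\big|\tfrac12\omega(y)-\gamma(\tau)\big|^2
=1-\tfrac\chi2|\omega(y)-\omega(\tau e_1)|^2-y_2\sin\psi.
$$

A switch is therefore at distance one from its own $v_2$. Its squared distance from another column's $v_2$ is at most $1-\chi D^2\lambda^2/2$. Its squared distance from any other even vertex is at most $1-\lambda\sin\psi$. Choose $D$ with $\chi D^2\ge2$, and require $\kappa\le\sin\psi$, for all banks. Both bounds are then at most $1-\lambda^2$.

*Step 4: realize (5).* Choose a line $\gamma_j$ through $\mathsf X_j$ that approaches $\mathsf P$ and recedes from $\mathsf Y_j$. Put $h=\kappa/s^2$, and place $x_{j,i}$ at $\gamma_j(ih)$. Place the remaining vertices using Section D.2:

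- A cloud vertex $p$ has threshold $(p_j-\frac32)h$ on $\gamma_j$ for each $j\in[d]$.
- The vertex $y_{j,n}$ has threshold $(n-\frac12)h$ on $\gamma_j$. For $k=2,3$, it has threshold $(n_k+\frac12)D\lambda$ on the switch curve of bank $(j,k)$.

All curve parameters and thresholds are $O(\kappa)$. Among the cloud–ruler, ruler–splitter, and splitter–switch pairs, those farther apart than one are exactly the pairs in (5). By (7), their squared distances, for both edges and nonedges, differ from one by at least $ch=c\lambda^2/\kappa$. This exceeds $\lambda^2$ for small $\kappa$, completing (8).

*Step 5: add a guard.* The unused path $\mathsf Y_{d+1},\mathsf G^2_{d+1},\mathsf B^2_{d+1},\mathsf A^2_{d+1}$ has no neighbor among the nodes used so far. Put points $o_1,\dots,o_4$ on it in order. Translate $o_3,o_4$ together by $\frac38\lambda^2$ along the middle edge, so that
$$|o_1-o_2|=|o_3-o_4|=1,\qquad |o_2-o_3|=t_0.$$
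Every other distance involving these four points is at most $1-c$. Let $X_\Theta$ consist of all the points placed.

For $t\ge1-\kappa^2$, its Rips complex is the join of the complex on the guard with the complex on the other points. The guard spans a path for $t<t_0$, a four-cycle for $t_0\le t<1$, and a simplex for $t\ge1$. This proves (b). Part (a) follows from (8), since $t_0^2\ge1-\frac34\lambda^2$ and $t_1^2<1-\frac12\lambda^2$.

For (c), give mass $1/3$ to each of $o_1,o_4$, and divide the remaining mass equally among the other points. Every point is within $1-c$ of at least one of $o_1,o_4$, and the diameter is $1+O(\kappa)$. The mean squared distance is thus at most
$$\tfrac13(1-c)^2+\tfrac23(1+C\kappa)^2\le(1-\kappa^2)^2$$
for small $\kappa$. □

### D.4 Many copies

*Proof of Theorem 3.* Set

$$
r=\frac{R}{8\sqrt d},\qquad
s=\Big\lfloor\kappa\sqrt{\frac r{240\epsilon}}\Big\rfloor,\qquad
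J=\min\{s^2,\lfloor R^{-d}\rfloor\}.
$$

We have $R/\epsilon\ge\epsilon^{-d/(d+1)}\ge R^{-d}$. For small $\epsilon$, it follows that $s\ge1$, $s^2\ge cR/\epsilon$, and $J\ge cR^{-d}$.

Choose arbitrary probe sets $\Theta_0,\dots,\Theta_{J-1}$. Scale $X_{\Theta_i}$ by $r_i=r(1-\lambda^2)^i$. Translate the copies into balls of radius $2r$ with distinct centers in $6r\{0,\dots,\lceil1/R\rceil-1\}^d$. All copies lie in $\mathbb B^d$, and different copies are at least $2r$ apart.

Give each copy total mass $1/J$, distributed as in Proposition D.2(c). Since $1/J\ge R^d\ge\beta$, inequality (3) bounds every vertex weight by $r(1-\kappa^2)\le R$.

Consider the interval $W_i=[r_it_0,r_it_1]$. Every $t\in W_i$ satisfies

$$
r\ge t\ge r(1-\lambda^2)^{J}\ge r(1-\kappa^2),
$$

where the last step uses $J\le s^2$. All vertices are therefore present, and no edge joins two copies. For $i'<i$, we have $1-\kappa^2\le t/r_{i'}<t_0$. For $i'>i$, we have $t/r_{i'}\ge1$. By Proposition D.2(b), every copy other than copy $i$ is contractible.

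In positive degrees, persistence on $W_i$ is consequently constant and equal to the homology of $\Sigma^2I(G_{\Theta_i})$. Since $r_i\ge r/2$, the length of $W_i$ is

$$
\frac{r_i\lambda^2}{24}\ge\frac{r\kappa^2}{48s^2}\ge5\epsilon.
$$

By Proposition C.2(b) and Lemma A.1(c), distinct tuples $(\Theta_i)$ need distinct states. The number of bits is at least

$$
J|\Lambda|^2\ge cR^{-d}(R/\epsilon)^{d-1}=\frac{c}{R\,\epsilon^{d-1}}.\qquad\square
$$

## E The angular packing

**Lemma E.1.** For $d\ge2$ and $s\ge1$, put $N=(s+1)^d-1$. There are $2^N$ induced subgraphs of $\mathbb Z^d$, each containing an edge and having all coordinates $O(s)$, whose independence complexes have distinct Euler characteristics.

*Proof.* Dilate a Hamiltonian lattice path in $\{0,\dots,s\}^d$ by 60 and fill in its edges. Remove its endpoints to obtain a path $v_1,\dots,v_{60N-1}$.

Given $\theta\in\{0,1\}^N$, do the following for each $0\le i<N$. Join the root of a copy of $T_3$ to $v_{60i+35}$. If $\theta_i=1$, also join the root of a copy of $T_2$ to $v_{60i+19}$.

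Draw these attachments as in Step 1 of Proposition D.2, in a coordinate plane containing the current straight segment. Each extends at most seven units sideways and three units forward. They stay at least 19 units from the segment's ends, so the resulting graph $G_\theta$ is induced.

By the Euler–Poincaré formula,
$$Z(G):=\sum_{\sigma\text{ independent}}(-1)^{|\sigma|}=\Phi_G(-1),$$
where the empty set is included. Equation (4) gives $Z(T_1)=1$, $Z(T_2)=-1$, and $Z(T_3)=-2$. An attachment $T_k$ contributes $Z(T_k)$ if its path vertex is absent from $\sigma$, and $Z(T_{k-1})$ if that vertex is present. Factoring out the former values gives

$$
Z(G_\theta)=\pm2^Nx_{60N-1},\qquad
x_{-1}=x_0=1,\qquad x_n=x_{n-1}-b_nx_{n-2}.
$$

Here $b_n=1/2$ at a $T_3$ attachment, $b_n=-1$ at a $T_2$ attachment, and $b_n=1$ otherwise, including $n=60N$.

Three consecutive coefficients $(b,b',1)$ transform $(x_{3n-1},x_{3n})=(y,x)$ into
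$$\big((1-b')x-by,\ -b'x\big).$$
Thus the ratio $\rho=y/x$ is unchanged by $(1,1,1)$, negated by $(-1,1,1)$, and sent to $2\rho-1$ by $(1,\frac12,1)$. Also $|x_{60N}|=2^{-N}$. Therefore $|Z(G_\theta)|=|\rho_N|$, where

$$
\rho_0=1,\qquad \rho_{i+1}=2(-1)^{\theta_i}\rho_i-1.
$$

Every $\rho_i$ is congruent to one modulo four. Hence $|\rho_N|$ determines $\rho_N$, and $(\rho_{i+1}+1)/2=(-1)^{\theta_i}\rho_i$ determines both $\theta_i$ and $\rho_i$. Working backward recovers $\theta$. □

*Proof of Theorem 4.* Choose a sufficiently small constant $\kappa=\kappa(d)$. Put $s=\lfloor\kappa/(25\pi\epsilon)\rfloor$ and $\lambda=\kappa/s$. For each graph in Lemma E.1, send its vertex $\xi$ to $\omega(\lambda\xi)\in\mathbb S^d$ if the coordinate sum is even, and to $-\omega(\lambda\xi)$ otherwise. Here $\omega(y)=(y,\sqrt{1-|y|^2})$ for $y\in\mathbb R^d$.

Near the origin, the angle between $\omega(y)$ and $\omega(y')$ lies between $|y-y'|$ and $\sqrt2|y-y'|$. Adjacent vertices therefore have normalized angular distance at least $1-\sqrt2\lambda/\pi$. Nonadjacent vertices of opposite parity have distance at most $1-\sqrt3\lambda/\pi$. Vertices of equal parity have distance $O(\kappa)$.

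Give mass $1/3$ to one vertex of each parity, and divide the remaining mass equally among the other vertices. By (3), every atom satisfies $w^2\le2/3+O(\kappa^2)$, for every $\beta$. Thus $\mathcal K(t)=I(G_\theta)$ throughout

$$
[\,1-1.7\lambda/\pi,\ 1-1.5\lambda/\pi\,],
$$

an interval of length $\lambda/(5\pi)\ge5\epsilon$. Distinct Euler characteristics force different Betti numbers in some degree. By Lemma A.1(c), the $2^N$ inputs need distinct states, so at least $N\ge c\epsilon^{-d}$ bits are required. □
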